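# Maximal Inequalities via Symmetrization for Absolutely Regular Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard's maximal inequality for manageable classes of functions assumes independent observations. This paper extends it, for countable classes, to stationary absolutely regular sequences. The entropy condition is unchanged, and the second moment of the envelope is replaced by the squared mixing norm of Doukhan, Massart and Rio. For every capacity bound, mixing rate and envelope tail that make it finite, the bound is attained in large samples up to a universal constant. A local inequality and a uniform central limit theorem follow. The tool is a symmetrization that dominates the empirical process, in the convex order, by a sum of independent symmetric random measures. It also shows that every countable, uniformly bounded, uniform Donsker class obeys the central limit theorem whenever the mixing coefficients are summable.

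*Key words and phrases:* Empirical process, maximal inequality, absolute regularity, symmetrization, maximal coupling, convex order, manageable class.

## 1. INTRODUCTION

For observations $\xi_1,\dots,\xi_n$ with common distribution $P$, the empirical process is $\nu_nf=n^{-1/2}\sum_i(f(\xi_i)-Pf)$. Pollard (1989, Theorem 4.2 and Corollary 4.3) proved that, if the observations are independent and the class $\mathscr F$ is manageable for an envelope $F$, then

$$\mathbb P\sup_{\mathscr F}|\nu_nf|^2\le KJ(1)^2\,PF^2. \tag{1}$$

Here $J(1)$ is the uniform entropy integral of the class. The proof attaches a random sign to each observation, a step that is not available for dependent data.

This paper supplies a replacement for that step. For a stationary sequence with absolute regularity coefficients $\beta_k$, where $\beta_0=1$, it leads to

$$\mathbb P\sup_{\mathscr F}|\nu_nf|^2\le KJ(1)^2\sum_{k=0}^{n-1}\int_0^{\beta_k}q_F(u)^2\,du, \tag{2}$$

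with $q_F$ the upper quantile function of the envelope. Under independence only the first summand survives, and (2) becomes (1). In general the sum is the usual bound for the variance of a single standardized average. Thus uniformity over the class costs the same factor $J(1)$ as it does for independent data. The earlier extensions known to me need more. Arcones and Yu (1994) assume a VC subgraph class and faster mixing, and Rio (1998) needs an extra logarithm in the entropy integral.

Section 2 poses two problems and explains why blocking does not settle them. Section 3 presents two lemmas, which Section 4 combines into the symmetrization. Section 5 deduces (2), a local version and a uniform central limit theorem. It also shows that entropy is inessential: a class that satisfies an inequality like (1) for all $P$ satisfies one like (2). Section 6 proves that (2) is sharp, and Section 7 discusses earlier work.

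Throughout, $\{\xi_i:i\in\mathbb Z\}$ is a strictly stationary sequence in a Polish space $\mathscr X$. Functions are measurable and classes are countable. I write $\mathbb P$ for both probability and expectation, $\|\cdot\|_2$ for the $\mathscr L^2(\mathbb P)$ norm, and $Qf$ for an integral. The letter $K$ denotes a universal constant that may change from line to line.

## 2. TWO PROBLEMS FOR DEPENDENT DATA

For $k\ge1$, the coefficient $\beta_k$ is the total variation distance between the joint distribution of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge k}$ and the product of their distributions. For a function $h$ put $q_h(u)=\inf\{x\ge0:P\{|h|>x\}\le u\}$, and define

$$c_h(t)=\int_0^{t\wedge1}q_h(u)^2\,du,\qquad \|h\|_{\beta,n}^2=\sum_{k=0}^{n-1}c_h(\beta_k),\qquad \|h\|_\beta^2=\sum_{k=0}^\infty c_h(\beta_k).$$

The function $c_h$ is increasing and concave, so $c_h(at)\le ac_h(t)$ for $a\ge1$. Suppose $H$ is a sum of at most $\lambda$ variables, each distributed like $|h(\xi_1)|$. Whatever their dependence, every event $A$ satisfies

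$$\mathbb PH1_A\le\lambda\int_0^{\mathbb PA}q_h(u)\,du,\qquad \mathbb PH^21_A\le\lambda^2c_h(\mathbb PA). \tag{3}$$

The second bound uses Minkowski's inequality.

The norm $\|F\|_\beta$ is finite in each of the following cases (Doukhan, Massart and Rio, 1994, 1995):

- $F$ is bounded and $\sum\beta_k<\infty$;
- $PF^p<\infty$ and $\sum k^{2/(p-2)}\beta_k<\infty$, for some $p>2$;
- $PF^2\log(1+F)<\infty$ and $\beta_k$ decreases geometrically.

Let $|f|\le F<\infty$ for all $f$ in $\mathscr F$. A decreasing function $D\ge1$ on $(0,1]$ is a *capacity bound* if, for each finitely supported measure $Q$, at most $D(\varepsilon)$ members of $\mathscr F$ can be pairwise more than $\varepsilon(QF^2)^{1/2}$ apart in $\mathscr L^2(Q)$. Put

$$J(\delta)=\int_0^\delta(1+\log D(\varepsilon))^{1/2}\,d\varepsilon .$$

The class is *manageable* if it has a capacity bound with $J(1)<\infty$.

The first problem comes from checking a time series regression. With $\xi_i=(x_i,y_i)$ consisting of a covariate in $\mathbb R^d$ and a real error, one examines the process indexed by the functions $y1\{a'x\le t\}$. The standard condition for asymptotic normality of $\nu_ny$ alone is $\|y\|_\beta<\infty$. Does the same condition suffice for the whole process, and how does the supremum grow with $d$?

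The second problem concerns large bounded classes. A class with $\log D(\varepsilon)$ of order $\varepsilon^{-2}(\log(e/\varepsilon))^{-3}$ is manageable, but it has no logarithm to spare. A bounded sequence of functions with $\sup_x|f_j(x)|=o((\log j)^{-1/2})$ need not be manageable at all. Both obey the uniform central limit theorem for all independent samples. Do they still obey it when $\sum\beta_k<\infty$?

A rough calculation shows the difficulty. Coupling with independent blocks of a single length $t$ gives a bound of order $J(1)(tPF^2)^{1/2}+n^{1/2}\int_0^{\beta_t}q_F$, which is unbounded in $n$ unless some $\beta_t$ vanishes. It is better to use all dyadic lengths, for then the length $2^j$ contributes about $(2^jc_F(\beta_{2^j}))^{1/2}$. The squares of these contributions sum to at most $2\|F\|_\beta^2$. The triangle inequality, however, adds the contributions themselves, and that series diverges for $F=1$ and $\beta_k\sim1/(k\log^2k)$. The different lengths must be made to combine as if they were independent.

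## 3. COUPLING AND CONVEX ORDER

The first tool is the maximal coupling of Goldstein (1979) and Berbee (1979); see also Rio (2017, Chapter 5). Its useful feature is that one construction serves all lags.

### 3.1 Lemma

*Let $(Y_1,\dots,Y_b)$ be distributed like $b$ consecutive observations, and let $1\le a<b$. With the help of an independent uniform variable, one can construct $(Y^*_{a+1},\dots,Y^*_b)$, distributed like $(Y_{a+1},\dots,Y_b)$ and independent of $(Y_1,\dots,Y_a)$, such that*

$$\mathbb P\{Y_i\ne Y_i^*\text{ for some }i\ge a+k\}\le\beta_k\quad\text{for all }k\ge1.\qquad\square$$

For integrable random vectors in $\mathbb R^d$, write $X\preceq Y$ if $\mathbb P\varphi(X)\le\mathbb P\varphi(Y)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. This relation is transitive, and it is preserved by scalar multiples and by sums of independent vectors. If $\mathbb PZ=0$, then $aZ\preceq Z$ for $0\le a\le1$, and $X\preceq X+Z$ for $X$ independent of $Z$.

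The second tool makes a rare perturbation independent of the vector that it perturbs. The price is a factor close to one, so the lemma can be applied repeatedly.

### 3.2 Lemma

*Let $X$ and $Y$ be integrable random vectors, with $Y=0$ outside an event $A$ of probability $p<1$. Suppose $(X,Y,1_A)$ has the same distribution as $(-X,-Y,1_A)$. If $Z$ is independent of $X$ and distributed like $(X+Y)1_A$, then*

$$X+Y\preceq(1-p)^{-1}X+Z.$$

**Proof.** Let $(Z,I)$ be distributed like $((X+Y)1_A,1_A)$. Independently, let $V$ have the conditional distribution of $X$ given $A^c$, which is symmetric. Then $X+Y$ is distributed like $(1-I)V+Z$. Jensen's inequality, applied on $\{I=1\}$, gives $(1-I)V+Z\preceq V+Z$.

Now fix a convex $\varphi$ and a point $z$. The function $\psi(x)=\frac12\varphi(z+x)+\frac12\varphi(z-x)-\varphi(z)$ is convex and nonnegative, and $\psi(0)=0$. Hence

$$\mathbb P\psi(V)\le(1-p)^{-1}\mathbb P\psi(X)\le\mathbb P\psi\big((1-p)^{-1}X\big).$$

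Because $V$ and $X$ are symmetric, this says that $\mathbb P\varphi(z+V)\le\mathbb P\varphi(z+(1-p)^{-1}X)$. Integrate over the distribution of $Z$. $\square$

## 4. SYMMETRIZATION WITHOUT INDEPENDENCE

Fix $n$. The plan is to write the sample as an independent sample plus corrections, to sort the corrections into layers, and to apply Lemma 3.2 within each layer. The outcome is recorded in Theorem 4.1. Write $\delta(x)$ for the point mass at $x$, and $|\mu|$ for the total variation measure of a signed measure $\mu$.

**A tree of couplings.** For each power of two $s$, up to the first that is at least $n$, cut $\{1,\dots,n\}$ into consecutive intervals of length $s$, the last possibly shorter. Call them the *nodes of size $s$*. A node of size $2s$ has one or two children of size $s$; call it *split* if it has two. There are at most $n/s$ split nodes of size $2s$, and there are none unless $s<n$.

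Attach to each node $v$ a vector $\xi^v$ distributed like $(\xi_i)_{i\in v}$, working down from the root. The root receives the sample. A first child receives the restriction of its parent's vector. The second child $v^*$ of a split node $v$ receives the vector provided by Lemma 3.1, using a fresh uniform variable. By induction, the vectors at the nodes of any one size are independent. So are the entire subtrees that descend from those nodes.

Say that the $k$th element of $v^*$ has *lag* $k$. Lags are always less than $n$. Finally, make an independent copy of the whole tree, marked with tildes.

**Scales.** Put $\bar\beta(k)=\beta_k$ for $k<n$ and $\bar\beta(k)=0$ otherwise. Start from $t_0=1$, and write $\rho_m=\bar\beta(t_m)$. As long as $\rho_m>0$, let $t_{m+1}$ be the first power of two greater than $t_m$ at which $\bar\beta\le\rho_m/4$. From now on $m$ ranges over the indices with $\rho_m>0$. For these,

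$$\rho_m\le4^{-m},\qquad 2^{m+1}\le t_{m+1}<2n.$$

Let $I_m$ be the set of integers in $(t_{m+1}/4,\,t_{m+1}/2]$. These sets are disjoint, and minimality of $t_{m+1}$ gives

$$\#I_m\ge t_{m+1}/4,\qquad \bar\beta(k)\ge\rho_m/4\quad\text{for }k\in I_m. \tag{4}$$

For a split node $v$ define the correction

$$\Delta_{v,m}=\sum_i\big[\delta(\xi^v_i)-\delta(\xi^{v^*}_i)-\delta(\tilde\xi^v_i)+\delta(\tilde\xi^{v^*}_i)\big],$$

where $i$ runs over the elements of $v^*$ with lag in $[t_m,t_{m+1})$. Let $A_{v,m}$ be the event that, in at least one of the two trees, the coupling at $v$ fails at some lag of $t_m$ or more. Then $\mathbb PA_{v,m}\le2\rho_m$, and $\Delta_{v,m}=0$ outside $A_{v,m}$. For a node that is not split, put $\Delta_{v,m}=0$ and $A_{v,m}=\emptyset$.

Let $\Lambda_i$ be the difference of the point masses at the $i$th leaves of the two trees. The $\Lambda_i$ are independent and symmetric. Telescoping down the trees gives, almost surely,

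$$\sum_i[\delta(\xi_i)-\delta(\tilde\xi_i)]=\sum_i\Lambda_i+\sum_{v,m}\Delta_{v,m}. \tag{5}$$

**Layers.** For a split node $v$ of size $2s$, assign the pair $(v,m)$ to the *layer* $l$ determined by $s=2^lt_{m+1}$. Only integers with $|l|\le\log_2(2n)$ occur. Write $Y_l$ for the sum of the corrections in layer $l$.

Fix $l$. Put $s_m=2^lt_{m+1}$, and call $m$ *active* if $1\le s_m<n$. The active indices are consecutive. For active $m$ and a node $v$ of size $2s_m$, let $S_{v,m}$ be the sum of the $\Delta_{u,r}$ over all active $r\le m$ and all nodes $u\subset v$ of size $2s_r$. At the lowest active index, $S_{v,m}=\Delta_{v,m}$, which vanishes outside $A_{v,m}$. At each higher index,

$$S_{v,m}=\sum_uS_{u,m-1}+\Delta_{v,m}, \tag{6}$$

where $u\subset v$ runs over the nodes of size $2s_{m-1}$. The $S_{u,m-1}$ are independent. Exchanging the two copies of the subtree at $v$ preserves the joint distribution, changes the sign of every correction in that subtree, and leaves $A_{v,m}$ unchanged.

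Let the random measures $Z_{v,m}$, for all pairs in all layers, be independent of each other and of the trees, with $Z_{v,m}$ distributed like $S_{v,m}1_{A_{v,m}}$. Each is symmetric. For random measures, let $\preceq$ mean that the relation holds after integration of each $P$-integrable map into $\mathbb R^d$.

Apply Lemma 3.2 to (6), working upward through the active indices. The lemma is needed only for $m\ge1$, and $\prod_{m\ge1}(1-2\cdot4^{-m})^{-1}\le3$. Since $Y_l$ is the sum of the independent $S_{v,m}$ at the highest active index, we get

$$Y_l\preceq3\sum_{(v,m)\text{ in layer }l}Z_{v,m}. \tag{7}$$

To combine the layers, choose weights $\pi_l$, for $|l|\le\log_2(2n)$, proportional to $(1+l^2)^{-1}+(\log2n)^{-1}$ and with sum $\frac12$. They satisfy

$$\pi_l^{-1}\le K\min(1+l^2,\ \log2n).$$

Let $\{\mu_j\}$ list the measures $2n^{-1/2}\Lambda_i$ and $3\pi_l^{-1}n^{-1/2}Z_{v,m}$, where $l$ is the layer of $(v,m)$. The right side of (5) is a convex combination of $2\sum_i\Lambda_i$ and the $Y_l/\pi_l$. By (7), each of these is dominated by $n^{1/2}\sum_j\mu_j$, and hence so is their convex combination. Averaging out the second sample by Jensen's inequality gives

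$$\nu_n\preceq\sum_j\mu_j. \tag{8}$$

**Second moments.** Fix $h\ge0$ with $Ph^2<\infty$, and write $q$ and $c$ for $q_h$ and $c_h$. Put $\omega_m^2=t_{m+1}c(\rho_m)$. By (4),

$$\omega_m^2\le16\sum_{k\in I_m}c(\beta_k),\qquad\text{so that}\qquad\sum_m\omega_m^2\le16\|h\|_{\beta,n}^2. \tag{9}$$

Consider a pair $(v,m)$ in layer $l$, and write $A=A_{v,m}$. Put $\theta=\min(1,2^l)$ and $\lambda_r=\theta t_{r+1}$. A correction $\Delta_{u,r}$ in this layer involves at most $4\lambda_r$ points, each with distribution $P$. Let $a_u$ be $1_{A_{u,r}}$ times the sum of $h$ over those points. Let $H_r$ be the sum of the independent variables $a_u$ over the nodes $u\subset v$ of size $2s_r$. Then $|S_{v,m}|h\le\sum_rH_r$, where $r\le m$ runs over the active indices.

The sum $H_r$ has at most $N=t_{m+1}/t_{r+1}$ terms, and $N\ge2^{m-r}$. With $\kappa^2=\theta^2t_{m+1}$,

$$N\lambda_r=\lambda_m,\qquad\lambda_m^2c(\rho_m)=\kappa^2\omega_m^2,\qquad N\lambda_r^2c(\rho_r)=\kappa^2\omega_r^2.$$

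Put $b=q(\rho_m)$, so that both $\rho_mb^2$ and $P(h-b)_+^2$ are at most $c(\rho_m)$. The decomposition $h=(h-b)_++h\wedge b$ induces a decomposition

$$H_r=\mathbb PH_r+U'+U,$$

in which $U'$ and $U$ are centered sums of independent terms. I bound the three pieces on $A$ in turn.

For the mean, use (3), the monotonicity of $q$, and $\rho_m\le\rho_r$:

$$\mathbb PH_r\le8\lambda_m\int_0^{\rho_r}q\le8\lambda_m\frac{\rho_r}{\rho_m}\int_0^{\rho_m}q\le8\lambda_m\rho_r\big(c(\rho_m)/\rho_m\big)^{1/2}.$$

Thus $(\mathbb PA)^{1/2}\,\mathbb PH_r\le K4^{-r}\kappa\omega_m$.

For the part above $b$, independence gives

$$\mathbb PU'^2\le16N\lambda_r^2c(\rho_m)=16\kappa^2\omega_m^2/N.$$

For the part below $b$, the centered summands are bounded by $4\lambda_rb$. By (3), the variance $\sigma^2$ of $U$ is at most $16N\lambda_r^2c(2\rho_r)\le32\kappa^2\omega_r^2$. Expansion of the fourth power gives $\mathbb PU^4\le3\sigma^4+(4\lambda_rb)^2\sigma^2$. By the Cauchy–Schwarz inequality,

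$$\mathbb PU^21_A\le(2\rho_m)^{1/2}\big(\sqrt3\,\sigma^2+4\lambda_rb\sigma\big)\le K\kappa^2\big(2^{-m}\omega_r^2+\omega_m\omega_r/N\big).$$

Together the three bounds show that

$$\|H_r1_A\|_2\le K\kappa\big[4^{-r}\omega_m+2^{-(m-r)/2}(\omega_m+\omega_r)\big].$$

Sum over $r$ to get

$$\big\||Z_{v,m}|h\big\|_2\le K\kappa y_m,\qquad\text{where }y_m=\sum_{r=0}^m2^{-(m-r)/2}\omega_r.$$

At most $n/s_m$ nodes share the given $l$ and $m$, and $\kappa^2/s_m=2^{-|l|}$. Their total contribution to $\sum_j\mathbb P(|\mu_j|h)^2$ is therefore at most

$$K(1+l^2)^2\,2^{-|l|}\,y_m^2. \tag{10}$$

Convolution with a summable sequence is bounded on $\ell^2$, so $\sum y_m^2\le K\sum\omega_m^2$. The leaves contribute at most $16Ph^2$. By (9), the whole sum is at most $K\|h\|_{\beta,n}^2$.

**The largest term.** Suppose there are at most $x$ variables of the form $H1_A$, each with $H$ as in (3) and $\mathbb PA\le p$. Partition the sample space according to which variable is largest. Then (3) and the concavity of $c$ bound the mean square of their maximum by $\lambda^2x\,c(p\wedge x^{-1})$.

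The leaves therefore contribute at most $Kc(1/n)$ to $\mathbb P\max_j(|\mu_j|h)^2$. Next fix $m$. The measure $S_{v,m}$ involves at most $4(m+1)\lambda_m$ points. The layers with $l\ge0$ together contain at most $2n/t_{m+1}$ pairs $(v,m)$, and they all have $\lambda_m=t_{m+1}$. A layer with $l<0$ contains at most $n/s_m$ such pairs and has $\lambda_m=s_m=2^lt_{m+1}$; the bounds for these layers sum geometrically. Hence

$$n^{-1}\,\mathbb P\max_v(|Z_{v,m}|h)^2\le K(m+1)^2\,t_{m+1}\,c\big(\rho_m\wedge(t_{m+1}/n)\big). \tag{11}$$

By (4), the right side is at most $K(m+1)^2\sum_{k\in I_m}c(\beta_k\wedge(k/n))$. Both $m+1$ and $\pi_l^{-1}$ are at most $K\log2n$. Summation over $m$ gives the inequality in part (iii) of the theorem below.

Finally, suppose $0<\|h\|_\beta<\infty$, which forces $\beta_k\to0$. For each $L$,

$$\sum_{m>L}y_m^2\le K\sum_{r>L/2}\omega_r^2+K2^{-L/2}\sum_r\omega_r^2.$$

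Every member of $I_r$ exceeds $2^{r-1}$. So by (9) the right side tends to zero as $L\to\infty$, uniformly in $n$. By (10), the same is true of the total contribution from the pairs with $m>L$ or $|l|>L$. For the remaining pairs, $\pi_l^{-1}$ is bounded and $t_{m+1}$ does not depend on $n$ once $n$ is large. The bound (11) then tends to zero, as does $c(1/n)$. This completes the proof of the following result.

### 4.1 Theorem

*For each $n$ there are finitely many independent, symmetrically distributed, finitely supported random signed measures $\mu_j$ with the following properties.*

(i) *For every $P$-integrable $f:\mathscr X\to\mathbb R^d$, we have $\nu_nf\preceq\sum_j\mu_jf$.*

(ii) *For every $h\ge0$, we have $\sum_j\mathbb P(|\mu_j|h)^2\le K\|h\|_{\beta,n}^2$.*

(iii) *The quantity $M_n(h)=\big\|\max_j|\mu_j|h\big\|_2$ satisfies*

$$M_n(h)^2\le Kc_h(1/n)+K(\log2n)^4\sum_{k=1}^{n-1}c_h\big(\beta_k\wedge(k/n)\big).$$

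*Moreover, $M_n(h)\to0$ whenever $\|h\|_\beta<\infty$.* $\square$

## 5. INEQUALITIES FOR MANAGEABLE CLASSES

Let $\mathscr F$ have an envelope with $0<PF^2<\infty$. By monotone convergence, the inequalities below need be proved only for finite subclasses.

I use the chaining bound in the form of Pollard (1989, Theorem 3.3). Suppose a centered Gaussian process on a finite set vanishes at some index, and all indices lie within $\mathscr L^2(\mathbb P)$ distance $R$ of that one. Then the root mean square of its absolute supremum is at most $K\int_0^R(\log N(x))^{1/2}dx$, where $N(x)$ is the largest number of indices that are pairwise more than $x$ apart. The symmetrization, contraction and Gaussian comparison inequalities for independent variables can be found in Ledoux and Talagrand (1991).

For finitely supported $Q$, let $W_Q$ be the centered Gaussian process with covariance $Q(ff')$. The next definition is, up to constants, the one that Giné and Zinn (1989) proposed in their discussion of Pollard's paper.

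### 5.1 Definition

For $0<\delta\le1$, let $\gamma(\delta)$ be the smallest constant such that, for all finitely supported $Q$,

$$\mathbb P\sup\big\{|W_Q(f-f')|^2:\ f,f'\in\mathscr F\cup\{0\},\ Q(f-f')^2\le\delta^2QF^2\big\}\le\gamma(\delta)^2\,QF^2.$$

Call $\mathscr F$ *Gaussian manageable* if $\gamma(1)<\infty$ and $\gamma(\delta)\to0$ as $\delta\to0$. $\square$

If $\mathscr F$ has capacity bound $D$, the differences $f-f'$ have capacity bound $(1+D(\varepsilon/2))^2$ for the envelope $2F$. Chaining gives $\gamma(\delta)\le KJ(\delta)$, so every manageable class is Gaussian manageable.

From the measures of Theorem 4.1, build a random, finitely supported measure on $\{F>0\}$:

$$Q(dx)=\sum_j(|\mu_j|F)\,\frac{|\mu_j|(dx)}{F(x)},\qquad B^2=QF^2=\sum_j(|\mu_j|F)^2.$$

It will play the part that the empirical measure plays for independent data. We have $\mathbb PB^2\le K\|F\|_{\beta,n}^2$. For every $h$ that vanishes where $F$ does, the Cauchy–Schwarz inequality gives

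$$\sum_j(\mu_jh)^2\le\sum_j\big(|\mu_j|\,|h|\big)^2\le Qh^2. \tag{12}$$

Introduce independent signs $\sigma_j$ and standard normals $g_j$, independent of the $\mu_j$. Symmetry lets us replace $\mu_j$ by $\sigma_j\mu_j$. Jensen's inequality then replaces $\sigma_j$ by $g_j$, at the cost of a factor $\pi/2$ in mean square. By (12), the conditional covariance of $\sum g_j\mu_j$ is dominated, as a quadratic form, by that of $W_Q$. So $W_Q$ can be obtained from it by adding an independent centered Gaussian process. For every countable subset $\mathscr H$ of the linear span of $\mathscr F$, it follows that

$$\mathbb P\sup_{\mathscr H}|\nu_nh|^2\le\frac\pi2\,\mathbb P\sup_{\mathscr H}\Big|\sum_jg_j\mu_jh\Big|^2\le\frac\pi2\,\mathbb P\sup_{\mathscr H}|W_Qh|^2. \tag{13}$$

The choice $\mathscr H=\mathscr F$ proves the main inequality.

### 5.2 Theorem

*For every stationary sequence, every countable class $\mathscr F$ with square integrable envelope $F$, and every $n$,*

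$$\mathbb P\sup_{\mathscr F}|\nu_nf|^2\le K\gamma(1)^2\,\|F\|_{\beta,n}^2.$$

*In particular, (2) holds for every countable manageable class.* $\square$

Finiteness of $\gamma(1)$ is necessary for such an inequality, even with independent data. Suppose $\mathbb P\sup|\nu_nf|^2\le C\,PF^2$ for independent samples of every size from every finitely supported $P$. The central limit theorem passes this bound to the limiting Gaussian process. Adding $gPf$, with $g$ an independent standard normal, produces $W_Pf$. Hence $\gamma(1)\le2(1+C^{1/2})$.

Now let $\mathscr F$ be manageable, and suppose that $\|f\|_{\beta,n}\le\delta\|F\|_{\beta,n}$ for all its members. Put

$$z^2=\mathbb P\sup_{\mathscr F}\Big|\sum_jg_j\mu_jf\Big|^2,\qquad R^2=\sup_{\mathscr F}\sum_j(\mu_jf)^2,\qquad M=\max_j|\mu_j|F.$$

Then $R\le B$. Chain conditionally over $\mathscr F\cup\{0\}$, using (12) to bound $N(x)$ by $1+D(x/B)$. The result is the counterpart of Pollard's Theorem 4.2(ii):

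$$z^2\le K\,\mathbb PB^2J(R/B)^2. \tag{14}$$

Concavity gives $J(x)\le J(\delta)\max(1,x/\delta)$, so $z^2\le KJ(\delta)^2(\mathbb PB^2+\delta^{-2}\mathbb PR^2)$. To bound $\mathbb PR^2$, center and symmetrize the independent terms $(\mu_jf)^2$. Then apply the contraction principle to the square function on $[-M,M]$. With Theorem 4.1(ii), this gives

$$\mathbb PR^2\le K\delta^2\|F\|_{\beta,n}^2+8\,\mathbb P\Big(M\sup_{\mathscr F}\Big|\sum_j\sigma_j\mu_jf\Big|\Big)\le K\delta^2\|F\|_{\beta,n}^2+KM_n(F)\,z.$$

Solve the resulting quadratic inequality for $z$, and use (13).

### 5.3 Theorem

*Let $\mathscr F$ be countable and manageable for a square integrable envelope $F$. If $0<\delta\le1$ and $\sup_{\mathscr F}\|f\|_{\beta,n}\le\delta\|F\|_{\beta,n}$, then*

$$\Big(\mathbb P\sup_{\mathscr F}|\nu_nf|^2\Big)^{1/2}\le KJ(\delta)\|F\|_{\beta,n}+KM_n(F)\frac{J(\delta)^2}{\delta^2},$$

*with $M_n(F)$ as in Theorem 4.1(iii).* $\square$

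For independent data, $M_n(F)^2\le Kc_F(1/n)\le Kn^{-1}\mathbb P\max_iF(\xi_i)^2$. The theorem then gives the local inequality of Chernozhukov, Chetverikov and Kato (2014).

The next result extends Pollard's Theorem 4.4 to dependent data and to a larger family of classes.

### 5.4 Theorem

*Let $\mathscr F$ be countable and Gaussian manageable, with $\|F\|_\beta<\infty$. Let $\mathscr H(n)$ be sets of differences $f-f'$, with $f,f'\in\mathscr F\cup\{0\}$, such that $\sup_{\mathscr H(n)}P|h|\to0$. Then*

$$\mathbb P\sup_{\mathscr H(n)}|\nu_nh|^2\to0.$$

**Proof.** We may assume that $0\in\mathscr H(n)$. For each $a>0$ we have $Ph^2\le2aP|h|+4PF^21\{F>a\}$, so $\sup_{\mathscr H(n)}Ph^2\to0$. Since $c_h(\beta_k)\le\min(Ph^2,4c_F(\beta_k))$, dominated convergence shows that $\varepsilon_n=\sup_{\mathscr H(n)}\|h\|_\beta\to0$.

Put $T=\sup_{\mathscr H(n)}\sum_j(|\mu_j|F)(|\mu_j|\,|h|)$, so that $Qh^2\le2T$ on $\mathscr H(n)$. For each fixed $h$ the sum has expectation at most $K\|F\|_\beta\,\varepsilon_n$, by Theorem 4.1(ii) and the Cauchy–Schwarz inequality. Gaussian symmetrization gives

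$$\mathbb PT\le K\|F\|_\beta\,\varepsilon_n+K\,\mathbb P\sup_{\mathscr H(n)}\Big|\sum_jg_j(|\mu_j|F)(|\mu_j|\,|h|)\Big|.$$

The last process vanishes at $h=0$. By (12), its conditional increments have variance at most $M^2Q(h-h')^2$. The Sudakov–Fernique comparison with $MW_Q$ bounds its conditional expected absolute supremum by $4M\gamma(1)B$. Therefore

$$\mathbb PT\le K\|F\|_\beta\big(\varepsilon_n+\gamma(1)M_n(F)\big)\to0.$$

Fix $\eta$ in $(0,1]$. On the event $\{2T\le\eta^2B^2\}$, the conditional mean of $\sup|W_Qh|^2$ is at most $\gamma(\eta)^2B^2$. On its complement, that mean is at most $4\gamma(1)^2B^2\le8\gamma(1)^2T/\eta^2$. By (13),

$$\limsup_n\ \mathbb P\sup_{\mathscr H(n)}|\nu_nh|^2\le K\gamma(\eta)^2\|F\|_\beta^2.$$

Let $\eta$ tend to zero. $\square$

### 5.5 Corollary

*Let $\mathscr F$ be countable and manageable, or merely Gaussian manageable, with $\|F\|_\beta<\infty$. Then $\nu_n$ converges in distribution in $\ell^\infty(\mathscr F)$ to a tight centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\operatorname{cov}(f(\xi_0),f'(\xi_k))$.*

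**Proof.** The theorem of Doukhan, Massart and Rio (1994) implies that, if $\|h-Ph\|_\beta<\infty$, then the covariance series for $h$ converges and $\nu_nh$ is asymptotically normal with that variance. Here $\sum\beta_k<\infty$, because $c_F(t)\ge tPF^2$ on $[0,1]$. Their theorem therefore applies to each linear combination of members of $\mathscr F$, which gives convergence of the finite-dimensional distributions.

Sudakov's minoration gives the capacity bound $\exp(K\gamma(1)^2/\varepsilon^2)$. A finite family that is separated in $\mathscr L^2(P)$ remains separated under the empirical measure of a sufficiently large independent sample. Hence $\mathscr F$ is totally bounded in $\mathscr L^2(P)$. Theorem 5.4 gives asymptotic equicontinuity for the same pseudometric. These three facts imply the assertion (van der Vaart and Wellner, 1996, Section 1.5). $\square$

### 5.6 Example

In the first problem of Section 2, take $a$ and $t$ rational. Half-spaces form a VC class of dimension $d+1$. The usual bound for such classes, applied to the measure $y^2Q$, gives $\log D(\varepsilon)\le Kd\log(e/\varepsilon)$ for the envelope $|y|$. The mean square supremum is thus at most $Kd\,\|y\|_{\beta,n}^2$. For fixed $d$, the whole process converges whenever $\|y\|_\beta<\infty$.

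For the second problem, Giné and Zinn (1991) showed that a measurable, uniformly bounded class is a uniform Donsker class exactly when it is Gaussian manageable for a constant envelope. By Corollary 5.5, every countable class of that kind obeys the uniform central limit theorem for every stationary sequence with $\sum\beta_k<\infty$. Both classes in the problem are covered. $\square$

## 6. A MATCHING LOWER BOUND

Neither factor in (2) can be reduced, and neither can their product.

### 6.1 Theorem

*Let $1=b_0\ge b_1\ge\cdots$ decrease to zero, let $q\ge0$ be decreasing on $(0,1)$, and let $D\ge1$ be decreasing on $(0,1]$. Suppose that $J(1)$ and $S^2=\sum_k\int_0^{b_k}q^2$ are finite. Then there is a stationary sequence with $\beta_k\le b_k$, and a countable class with capacity bound $D$ for an envelope with $q_F\le q$, such that*

$$\liminf_n\ \mathbb P\sup_{\mathscr F}|\nu_nf|\ge J(1)S/K.$$

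**Proof.** Independently for each $i\in\mathbb Z$ and $k\ge0$, select the interval $[i,i+k]$ with probability $p_k=(b_k-b_{k+1})/(2k+2)$. Give each selected interval an independent mark $(u,w)$. Here $u$ is uniform on $(b_{k+1},b_k)$, and $w$ is an independent countable array of independent signs. The expected number of selected intervals that cover a given integer is $\frac12$.

If exactly one selected interval covers $t$, let $\xi_t$ be its mark. Otherwise let $\xi_t$ be an extra point, at which all functions vanish. Put $F(u,w)=q(u)$. The coordinate $u$ has density at most $\frac12$, so $q_F\le q$.

The past $(\xi_t)_{t\le0}$ and the future $(\xi_t)_{t\ge k}$ share only the intervals that contain both $0$ and $k$. Resampling those selections and their marks produces a copy of the future that is independent of the past. It differs from the original with probability at most $2\sum_{j\ge k}(j+1)p_j=b_k$. Thus $\beta_k\le b_k$.

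Consider functions $f=q(u)\phi(w)$, with $\phi$ bounded and centered. Marks of different intervals contribute nothing to the covariances. The limiting covariance of two such functions is therefore $\tau^2\,\mathbb P\phi(w)\phi'(w)$, where

$$\tau^2=\sum_k\frac{\mathbb PN_k^2}{2k+2}\int_{b_{k+1}}^{b_k}q^2.$$

Here $N_k$ counts the integers in $[0,k]$ that are covered by no selected interval other than $[0,k]$. Since $\mathbb PN_k\ge(k+1)/2$, we have $\tau^2\ge S^2/8$.

For $r\ge1$ let $e_r=\sup\{\varepsilon:D(\varepsilon)\ge2^{2^{r+1}}\}$, with $\sup\emptyset=0$. These numbers decrease to zero. Take all functions

$$\phi(w)=\tfrac12w_0+\tfrac12\sum_{r\ge1}(e_r-e_{r+1})\,w_{r,i_r},\qquad1\le i_r\le2^{2^r},$$

with $i_r=1$ for all but finitely many $r$. They are bounded by one. Given $\varepsilon$, let $L$ be the number of $r$ with $e_r>\varepsilon$. Two functions that share $i_1,\dots,i_L$ differ by at most $e_{L+1}\le\varepsilon$ everywhere. If $L\ge1$, there are at most $2^{2^{L+1}}\le D(\varepsilon)$ such initial strings; if $L=0$, there is just one. So $D$ is a capacity bound for the functions $q(u)\phi(w)$.

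The Gaussian limit in Corollary 5.5 is obtained by replacing the signs in $\phi$ with independent $N(0,\tau^2)$ variables. A single function shows that its expected absolute supremum is at least $\tau/K$. Maximizing separately over each $i_r$ shows that it is also at least $K^{-1}\tau\sum_r2^{r/2}(e_r-e_{r+1})$. Finally, $D<2^{2^{r+2}}$ on $(e_{r+1},e_r)$ and $D<16$ on $(e_1,1]$, so

$$J(1)\le K+K\sum_r2^{r/2}(e_r-e_{r+1}).$$

Fatou's lemma completes the proof. $\square$

## 7. REMARKS AND HISTORY

The norm $\|\cdot\|_\beta$ comes from Doukhan, Massart and Rio (1994, 1995). Their second paper proves a uniform central limit theorem under a bracketing condition in that norm, a hypothesis that manageability does not imply. That the quantile condition is sharp for a single function was shown in their first paper and, more generally, by Bradley (1997). Theorem 6.1 combines an example of that kind with the familiar construction for which the entropy integral is attained.

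Under conditions of uniform entropy type, Arcones and Yu (1994) treated VC subgraph classes with $PF^p<\infty$, $p>2$, and

$$k^{p/(p-2)}(\log k)^{2(p-1)/(p-2)}\beta_k\to0.$$

Those conditions imply $\|F\|_\beta<\infty$. The closest predecessor of this paper is the work of Rio (1998; 2017, Chapter 8). He brought maximal coupling to the problem and reached the condition $\sum\beta_k<\infty$ for bounded classes, assuming finiteness of $\int_0^1(\log D(\varepsilon)\log(1/\varepsilon))^{1/2}d\varepsilon$. That assumption can fail for both classes in the second problem of Section 2.

I have borrowed from Rio the use of maximal coupling. From him and from Viennet (1997) comes the idea of absorbing dependence into a weighted $\mathscr L^2$ measure. For regenerative Markov chains, independent blocks are available from the start, and Levental (1988) and Bertail and Portier (2019) exploit them. The passage from blocks to a weighted measure in (12) is a form of a device used in that literature. Blocking on many scales appears in Merlevède, Peligrad and Rio (2009).

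The convexity step in Lemma 3.2 is a standard one in the theory of domination (Kwapień and Woyczyński, 1992). What I believe to be new is its use along the layers of a coupling tree, which yields Theorem 4.1. The argument from there to (14) follows Pollard (1989). The bound on the random radius in Theorem 5.3 follows Giné and Koltchinskii (2006), van der Vaart and Wellner (2011), and Chernozhukov, Chetverikov and Kato (2014). The proof of Theorem 5.4 adapts the Gaussian comparison method of Giné and Zinn (1991).

Theorem 4.1 is not tied to classes of functions. Let $y$ be a square integrable map into a separable Banach space of type 2, with type constant $T_2$, and put $h=\|y\|$. Parts (i) and (ii), applied to simple approximations of $y$, give $\mathbb P\|\nu_ny\|^2\le KT_2^2\|h\|_{\beta,n}^2$.

The sharpness proved in Section 6 concerns the global inequality in large samples. I do not claim that the remainder in Theorem 5.3, or the logarithmic factor in Theorem 4.1(iii), is best possible. The method also depends on exact coupling, so it says nothing about sequences that are only strongly mixing.
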